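# Active Learning of User-Optimal Paths Under Arbitrary Accuracy Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot can learn which path a user prefers from pairwise comparisons, but users err in ways that are hard to model. We assume only that the user picks the cheaper of two paths with probability at least $1/2+\gamma(s)$, where $s$ is the cost difference and $\gamma\ge 0$ is an unknown nondecreasing profile. Costs are linear in $d$ hidden weights, and the learner may show any two of $N$ candidate paths, repeatedly. We prove that a path within $\Delta$ of the best candidate can be found with

$$\min\Big\{d\log N\cdot\max_{1\le z\le\sqrt d}\frac1{z^2\gamma(\Delta/z)^2},\ \ \frac d{\gamma(\Delta/\sqrt d)^2}\Big\}$$

queries, up to $d^{\varepsilon}$ and logarithmic factors in both the count and $\Delta$. We also prove a lower bound for every profile. It uses users whose accuracy depends on the history, and needs $N$ to be at least a fixed polynomial in $d$ and the budget. The bounds match up to those factors when $\log N=d^{o(1)}$, when $N$ is unrestricted, and when $\gamma(s)/s$ is nondecreasing. For logistic users and small $\Delta$, knowing the exact error model gives almost no advantage in the worst case.

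## I. Introduction

An operator of a mobile robot can easily mark roads and areas of avoidance on a map. It is much harder to say how much time each rule is worth. Wilde, Kulić and Smith [1] therefore learn these weights by showing the operator pairs of paths. They group weights with the same optimal path into *equivalence regions* and search for the correct region.

Their user model is unusually permissive. The probability of a correct answer may depend on the pair in any way, provided it exceeds $1/2$. In contrast, the common logistic model [2] prescribes this probability exactly. The analysis in [1] concerns convergence in the limit, and leaves open how many queries the weaker assumption costs.

One might expect the cost to be large. Under a known model, answer frequencies measure cost differences, and linear regression averages out the errors. Under the weaker assumption only the sign of a difference is reliable. Moreover, errors on nearly tied pairs can align, and linear inference then amplifies them by a factor $\sqrt d$. Resolving every comparison finely enough to prevent this is expensive.

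We show that very few comparisons need to be fine. To halve the set of regions, about $d/z^2$ comparisons at resolution $\Delta/z$ suffice, for each scale $z\le\sqrt d$.

*Related work.* Kane, Lovett, Moran and Zhang [3] introduced inference from the consecutive differences of a sorted sample. Cohen-Addad et al. [4] used it to optimize over $N$ points of $\{0,1\}^d$ with $O(d\log^2 d\log N)$ exact comparisons. Our outer loop follows their sample-and-eliminate scheme. Simulating that many comparisons at resolution $\Delta/\sqrt d$ would take about $d^2\log N/\Delta^2$ answers from a logistic user. We need about $d\log N/\Delta^2$.

Hopkins et al. [5] extended such inference to noisy classification, under bounded noise or two-sided bounds on the accuracy. Jamieson, Nowak and Recht [6] used one-sided power-law profiles for convex optimization, where any point can be queried. Zhang and Ying [7] find stationary policies under an unknown smooth error model. Ajtai et al. [8] studied comparisons that fail on near-ties, without linear structure. The $\sqrt d$ amplification is known for numerical feedback [9], [10]. Using fewer samples at finer resolutions is the principle of multilevel Monte Carlo [11].

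*Contributions.* Our main result is a learner that needs no knowledge of the profile and attains the bound above (Section III). Its new ingredient is a randomized test that bounds the accumulated error on near-ties from orderings alone. On acyclic graphs, if any start–goal path may be shown, a variant that needs finer resolution avoids listing the regions. Its running time is polynomial in the graph size, the budget and the inverse relative accuracy. Section IV gives the lower bound and states where the two bounds meet.

## II. Problem Formulation

### A. Preliminaries

A *dyadic block* of a list is a set of positions $(i2^b,(i+1)2^b]$, truncated at the end of the list. Every interval of positions is a disjoint union of dyadic blocks, at most two of each length.

A list with costs $c_1,c_2,\dots$ is *$e$-sorted* if $c_i\le c_j+e$ whenever $i<j$. We use two facts.

*Sorting.* Suppose comparisons are correct whenever the costs differ by more than $\tau$. Then merging two $e$-sorted lists gives an $(e+\tau)$-sorted list, because an item that is output costs at most $\tau$ more than the head of the other list. Hence mergesort on $n$ items returns a $\tau\lceil\log_2n\rceil$-sorted list.

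*Staircases.* Consider the first $p$ items of an $e$-sorted list. Let $M_i=\max_{j\le i}c_j$ and $\rho=M_p-c_1$, and define

$$\bar c_i=c_1+e\lfloor (M_i-c_1)/e\rfloor .$$

This *staircase* is nondecreasing and rises by at most $\rho$. Both $c_i$ and $\bar c_i$ lie in $[M_i-e,M_i]$, so $|c_i-\bar c_i|\le e$. The positions $1,\dots,p$ split into dyadic blocks on which $\bar c$ is constant, at most $2(1+\rho/e)$ of each length.

### B. Problem statement

As in [1], we are given a graph, a start, a goal and $d$ constraints, each a set of edges. A path $P$ has cost $\phi(P)\cdot w^*+t(P)$. Here $\phi(P)$ counts its edges in each constraint, $t(P)$ is its travel time, and $w^*\in[0,w^{\max}]^d$ is hidden.

The learner has a list $X$ of $N$ candidate paths. If $X$ contains one optimal path for each equivalence region, then it contains a user-optimal path. It may also be a sampled subset.

Let $C_{\max}$ be the largest cost of a candidate when all weights equal $w^{\max}$. We identify $P$ with $x=(w^{\max}\phi(P),t(P))/C_{\max}\in\mathbb R^{d+1}$. Its cost is then $c(x)=w\cdot x$ for a hidden vector $w$, where

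$$\|x\|\le1,\qquad \|w\|\le R:=\sqrt{d+1}\,C_{\max}.$$

**Definition 1** (Accuracy profile). A *profile* is a nondecreasing function $\gamma:(0,\infty)\to[0,1/2]$. A user *has profile* $\gamma$ if, after any history and for any pair whose costs differ by $s>0$, the user picks the cheaper path with probability at least $1/2+\gamma(s)$.

The user may be more accurate than required on any pair, but does not see the learner's private random choices.

**Problem 1.** Given $X$, an accuracy $0<\Delta\le R$ and a budget of $T$ pairwise queries, return with probability at least $3/4$ a path $x$ with $c(x)\le\min_Xc+\Delta$.

## III. Learning Without an Error Model

**Theorem 1** (Upper bound). For every $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$ with the following property. Put $\Lambda=C_\varepsilon d^\varepsilon\ln^3(8dR/\Delta)$. For each condition below there is a learner that is not given $\gamma$ and solves Problem 1 for every user whose profile satisfies the condition:

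$$\text{(a)}\quad T\ge\Lambda\, d\ln(2N)\max_{1\le z\le\sqrt d}\frac1{z^2\,\gamma\big(\Delta/(\Lambda z)\big)^2},$$

$$\text{(b)}\quad T\ge\frac{\Lambda\, d}{\gamma\big(\Delta/(\Lambda\sqrt d)\big)^2}.$$

We first fix the parameters for part (a). Take an integer $S>2/\varepsilon$, and an integer $\kappa$ that is sufficiently large in terms of $S$. Let $D=\lceil(d+1)\ln(8dR/\Delta)\rceil$. Let $Q\ge8$ be the least power of two for which

$$n=Q^{2S}\quad\text{and}\quad L=1+\log_2n\quad\text{satisfy}\quad n\ge DL^{2\kappa}.$$

The notation $\tilde O$ hides constants and powers of $L$ that depend only on $S$. Thus $n=\tilde O(D)$. Further, set

$$k=DL^\kappa,\quad K=16L^2,\quad u=10L(4L^2)^S,\quad F=uSL^2,$$

$$G=K^S\sqrt{2L}\,(20\sqrt F+2),\quad s=\frac{\Delta}{G^2+6},\quad s_j=\frac{s}{Q^{j}},\quad\eta=\frac sR .$$

For $0\le j\le S$, a *level-$j$ comparison* is correct whenever the costs differ by more than $s_j/L$, and is arbitrary otherwise. Mergesort at level $j$ makes any list of at most $n$ items $s_j$-sorted. We assume such comparisons for now and implement them by majority votes later.

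### A. Probing Near-Ties

Suppose the items of a list all have costs close to some value $c_0$. We want to certify that a weighted sum $\sum_i\mu_i(c_i-c_0)$ is small, without knowing $\mu$ when we query. Algorithm 1 returns a matrix $\Psi$, with one column per item, for this purpose.

**Algorithm 1:** Probe$(B,j)$

1. If $j=S$ or $B$ is empty, return no rows.
2. Sort $B$ at level $j+1$. For each dyadic block of length $2^0,\dots,2^{L-1}$, output its indicator vector as a row.
3. Draw $b\in\{0,\dots,L-1\}$ and $a\in\{0,\dots,2\log_2Q\}$ uniformly.
4. Keep each block of length $2^b$ with probability $2^{-a}$. Within a kept block, keep each item with probability $2^a/Q^2$. All choices are independent.
5. For each kept block, run Probe$(\cdot,j+1)$ on its surviving items. Output the resulting rows multiplied by $Q$.

Every item survives line 4 with probability $Q^{-2}$. In Probe$(B,0)$ an item therefore reaches depth $j$ with probability $Q^{-2j}$. If $j<S$, it receives $L$ entries equal to $Q^j$ there. Hence each column has expected squared norm at most $SL$, and the expected number of level-$(j+1)$ comparisons is at most $|B|LQ^{-2j}$.

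Write $\|\mu\|_{(h)}=\|\mu\|+Q^{-h}\|\mu\|_1$, where $\|\cdot\|$ is the Euclidean norm.

**Lemma 1** (Aligned errors are detected). Let $|B|\le n$, and suppose $|c_i-c_0|\le s_j$ for all $i\in B$. Fix $\mu\in\mathbb R^B$ and put $h=S-j$. With probability at least $(4L^2)^{-h}$, the output $\Psi$ of Probe$(B,j)$ satisfies

$$V:=\Big|\sum_i\mu_i(c_i-c_0)\Big|\le K^hs_j\big(\|\Psi\mu\|+\|\mu\|_{(h)}\big).\tag{1}$$

*Proof.* We use induction on $h$. For $h=0$ we have $V\le s_j\|\mu\|_1$. Let $h\ge1$. We may assume $V>8L^2s_j\|\mu\|$, since otherwise (1) holds.

Condition on the sorted order and take its staircase $\bar c$, with $e=s_j/Q$ and $\rho\le2s_j$. Each suffix of the list is a union of at most $L$ dyadic blocks. So every suffix sum of $\mu$ is at most $\sqrt L\,\|\Psi_0\mu\|$ in absolute value, where $\Psi_0$ consists of the rows from line 2. Summation by parts gives

$$\Big|\sum_i\mu_i(\bar c_i-c_0)\Big|\le3s_j\sqrt L\,\|\Psi_0\mu\| .$$

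If the right side is at least $V/2$, then (1) holds.

Otherwise the residuals $r_I=\sum_{i\in I}\mu_i(c_i-\bar c_i)$ of the staircase blocks satisfy $\sum_I|r_I|\ge V/2$. The blocks of some one length $2^b$ contribute at least $V/(2L)$, and there are at most $2+4Q\le Q^2$ of them. Order their values $|r_I|$ decreasingly as $r_{(1)},r_{(2)},\dots$. Their sum is at most $\sum_a2^ar_{(2^a)}$, which has at most $L$ terms. Hence for some $g=2^a\le Q^2$ there are $g$ blocks of length $2^b$ with

$$|r_I|\ge\frac{V}{2L^2g}.$$

Line 3 draws this pair $(a,b)$ with probability at least $L^{-2}$. At least one of the $g$ blocks is then kept with probability at least $1/2$. Condition on both events, and choose one of these kept blocks uniformly. By symmetry, the chosen block $I$ is uniform among all $g$.

Let $q=g/Q^2$. Let $\mu'$ be the restriction of $\mu$ to the survivors in $I$, and put $r'=\sum_i\mu_i'(c_i-\bar c_i)$. Averaging over $I$ and its survivors gives

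$$\mathbb E(r'-qr_I)^2\le\frac qg\Big(\frac{s_j}Q\Big)^2\|\mu\|^2=\frac{s_j^2\|\mu\|^2}{Q^4},\qquad \mathbb E\|\mu'\|_{(h-1)}\le\frac{\|\mu\|_{(h)}}Q .$$

By Markov's inequality, with probability at least $1/2$ we have both

$$|r'|\ge\frac{V}{2L^2Q^2}-\frac{2s_j\|\mu\|}{Q^2}\ge\frac V{4L^2Q^2}\qquad\text{and}\qquad\|\mu'\|_{(h-1)}\le\frac{4\|\mu\|_{(h)}}Q .$$

The costs in $I$ are within $s_{j+1}$ of the constant value of $\bar c$ on $I$. So the induction hypothesis applies to the recursive call, whose output $\Psi'$ satisfies $\|\Psi'\mu'\|\le\|\Psi\mu\|/Q$. With probability at least $(4L^2)^{-(h-1)}$ we obtain

$$\frac V{4L^2Q^2}\le K^{h-1}\frac{s_j}{Q^2}\big(\|\Psi\mu\|+4\|\mu\|_{(h)}\big).$$

This implies (1). The probabilities multiply to at least $(4L^2)^{-h}$. ∎

### B. Elimination Algorithm

Algorithm 2 first replaces $X$ by a maximal $\Delta/(2R)$-separated subset. This raises the minimum cost by at most $\Delta/2$ and leaves at most $(1+4R/\Delta)^{d+1}\le e^D$ candidates.

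Each round sorts a sample (line 3) and probes it (line 4). It then tries to write each candidate as a sampled path plus a small combination of differences from earlier in the list. The candidate is removed if this succeeds and the combination passes the probe test (lines 5–7).

**Algorithm 2:** Elimination of equivalence regions

1. Let $\mathcal A$ be the separated subset, and let $r=\lceil\log_2(100|\mathcal A|)\rceil$.
2. Repeat lines 3–7 for $r$ rounds, stopping if $\mathcal A$ is empty.
3. Draw $n$ independent uniform samples from $\mathcal A$ and sort them at level 0 as $y_1,\dots,y_n$. Record $y_1$ as a *finalist*.
4. Run Probe$(I,0)$ a total of $u$ times for each dyadic block $I$ of this list. Stack all rows into a matrix $\Psi$ with columns $\psi_1,\dots,\psi_n$.
5. Choose a uniform set of $k$ positions $p_1<\dots<p_k$. Put $z_j=y_{p_j}$, $v_j=z_{j+1}-z_j$ and $A_j=\eta^2I+\sum_{i<j}v_iv_i^\top$.
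6. For $x\in\mathcal A$ and $j\le k$, with $\mathbf e_p$ the unit vectors of $\mathbb R^n$, define
$$\lambda_i=v_i^\top A_j^{-1}(x-z_j)\quad(i<j),\qquad\mu=\sum_{i<j}\lambda_i(\mathbf e_{p_{i+1}}-\mathbf e_{p_i}).$$
7. Remove $x$ if for some $j$
$$(x-z_j)^\top A_j^{-1}(x-z_j)\le\tfrac14\qquad\text{and}\qquad\|\Psi\mu\|^2\le400F.\tag{2}$$
8. Sort the finalists at level 0 and return the first.

*Convergence.* We show that removal is safe and that it is frequent.

**Lemma 2** (Safety). Fix $x\in\mathcal A$. Except with probability $2n^{-8}$, if a round removes $x$ then its finalist satisfies $c(y_1)\le c(x)+(2+G^2/2)s$.

*Proof.* The choice in line 5 is independent of line 4. We may therefore condition on lines 3 and 5, which fixes $\mu$ for every $j$.

For each $j$, take the staircase of the first $p_j$ items with $e=s$. Lemma 1 applies to each of its blocks $I$ and the restriction $\mu_I$. All $u$ runs on $I$ fail to satisfy (1) with probability at most $e^{-10L}\le n^{-10}$. There are at most $2n^2$ pairs $(j,I)$, so we may assume that each has a successful run. Write $\Psi_I$ for its rows.

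Suppose (2) holds for $j$. By the definition of $A_j$,

$$x-z_j=\sum_{i<j}\lambda_iv_i+\eta^2A_j^{-1}(x-z_j).$$

The first condition in (2) gives $\|\lambda\|\le1/2$ and bounds the norm of the last term by $\eta/2$. Thus

$$c(x)\ge c(z_j)+\sum_i\mu_ic(y_i)-s/2 .\tag{3}$$

The vector $\mu$ is supported on the first $p_j$ positions, has sum zero and has norm at most 1. Each of its suffix sums is zero or some $\lambda_i$. Summation by parts gives $|\sum_i\mu_i\bar c_i|\le\rho/2$.

Since $Q^S=\sqrt n$, we have $\|\mu_I\|_{(S)}\le2\|\mu_I\|$. The staircase has at most $2L(1+\rho/s)$ blocks. By Cauchy–Schwarz and the second condition in (2),

$$\Big|\sum_i\mu_i\big(c(y_i)-\bar c_i\big)\Big|\le K^Ss\sum_I\big(\|\Psi_I\mu\|+2\|\mu_I\|\big)\le G\sqrt{s(s+\rho)}\le\frac{s+\rho}2+\frac{G^2s}2 .$$

Finally, $c(z_j)\ge c(y_1)+\rho-s$. Substituting these three bounds into (3), the terms in $\rho$ cancel and the claim follows. ∎

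**Lemma 3** (Progress). A round removes at least half of $\mathcal A$ in expectation.

*Proof.* We first show that most of the sample is removed, and then pass from the sample to $\mathcal A$.

Choose $k+1$ uniform positions, with points $z_1,\dots,z_{k+1}$, and delete one of them uniformly. The remaining positions are distributed as in line 5, and the deleted position is uniform among the other $n-k$. If $z_{j+1}$ is deleted, test $j$ for $x=z_{j+1}$ involves only $z_1,\dots,z_j$. It suffices to bound the number of $j\le k$ for which this test fails.

Put $h_j=v_j^\top A_j^{-1}v_j$. The determinant formula for rank-one updates gives

$$\prod_{j\le k}(1+h_j)=\frac{\det A_{k+1}}{\det A_1}\le(1+4k/\eta^2)^{d+1}.$$

So $h_j>1/4$ for only $O(DL)$ indices, with a constant that depends on $S$ but not on $\kappa$. For large $\kappa$ this is at most $k/20$.

For the second condition, take any numbers $b_1,\dots,b_k$ and let $\hat b_j=\sum_{i<j}(v_i^\top A_j^{-1}v_j)b_i$. Consider the ridge regression values

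$$W_j=\min_\theta\Big(\eta^2\|\theta\|^2+\sum_{i<j}(b_i-\theta\cdot v_i)^2\Big).$$

Completing the square gives the standard identity $W_{j+1}-W_j=(b_j-\hat b_j)^2/(1+h_j)$. Also $W_1=0$ and $W_{k+1}\le\sum_jb_j^2$. Using $\hat b_j^2\le2b_j^2+2(b_j-\hat b_j)^2$, we get

$$\sum_{j:\,h_j\le1/4}\hat b_j^{\,2}\le\frac92\sum_jb_j^2 .$$

Apply this to each coordinate of $b_j=\psi_{p_{j+1}}-\psi_{p_j}$. Then $\hat b_j$ is the vector $\Psi\mu$ of test $j$. Each position takes part in $uL$ runs in line 4, so $\mathbb E\|\psi_p\|^2\le F$. The expected sum of $\|\Psi\mu\|^2$ over the indices with $h_j\le1/4$ is therefore at most $18(k+1)F$.

Altogether, the deleted point survives with probability at most $\frac1{k+1}+\frac1{20}+\frac{18}{400}\le0.15$. In expectation, at least $85\%$ of the $n-k$ unchosen samples are removed.

The second step is a sample compression argument [12]. The removed set is determined by the ordered points $z_1,\dots,z_k$ and the inner products of their columns. The column of an item is determined by its position in line 3 and by the following data for each of its $uL$ runs and each depth: whether it survived, the value of $b$, and its sorted position. Including the indices of the $k$ draws, this description has $O(kuSL^2)$ bits.

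For a fixed description, the other $n-k$ draws are independent of the set described. By Hoeffding's inequality, their frequency in this set exceeds its density in $\mathcal A$ by $0.1$ with probability at most $e^{-0.02(n-k)}$. Since $n\ge kL^\kappa$, the union bound over descriptions is at most $0.05$ for large $\kappa$. The expected removed fraction is thus at least $0.85-0.1-0.05>1/2$. ∎

*Proof of Theorem 1(a).* By Lemma 3, $\mathcal A$ is empty after $r$ rounds with probability at least $0.99$. In that case some round removes the cheapest member of the separated subset. Apply Lemma 2 to this path in each of the $r\le n$ rounds. Line 8 loses at most $s$ more, so the total error is at most $\Delta/2+(3+G^2/2)s=\Delta$.

The expected number of level-$j$ comparisons is $\tilde O(rnQ^{2-2j})$. By Markov's inequality there are caps $T_j$ of this order that are all respected with probability $0.99$. We abort if one would be exceeded.

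Implement each level-$j$ comparison as a majority vote of $\lfloor T/((S+1)T_j)\rfloor$ queries. This allocation does not use $\gamma$. By the Azuma–Hoeffding inequality, all votes meet their specification with probability $0.99$ once each uses $\tilde O(1)/\gamma(s_j/L)^2$ queries. The run agrees with an ideal run, in which violating votes are corrected, until the first violation. The lemmas apply to the ideal run, so we succeed with probability at least $0.95$ if

$$T\ge\tilde O(rnQ^2)\max_{0\le j\le S}\frac1{Q^{2j}\,\gamma\big(s/(LQ^j)\big)^2}.$$

Here $r=O(\ln2N)$ and $\tilde O(nQ^2)=\tilde O(D^{1+1/S})\le C_\varepsilon d^{1+\varepsilon}\ln^2(8dR/\Delta)$. For $z=\min\{Q^j,\sqrt d\}$ we have $Q^j\ge z$ and $s/(LQ^j)\ge\Delta/(\Lambda z)$. Hence condition (a) suffices. ∎

### C. Many Equivalence Regions

For part (b) we first reduce $X$ to a short list, using the centre-of-gravity method.

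*Proof of Theorem 1(b).* Let $\tau=\Delta/(C'\sqrt D)$ for a large constant $C'$, and let $\omega=\tau/(20(d+1))$. We spend half the budget on $O(D)$ tests of $m$ repeated queries each.

A test declares a path cheaper if its share of the votes exceeds $1/2+\sqrt{C'\ln D/m}$, and declares a *tie* if neither share does. Under condition (b), the Azuma–Hoeffding inequality gives two properties for all tests with probability $0.95$. A path declared cheaper is never strictly more expensive, since $\gamma\ge0$. The costs in a tie differ by at most $\tau$.

We maintain a convex body $\mathcal K$, initially the ball of radius $2R$ about the origin, and a matrix $H$, initially $(\tau/R)^2I$. Let $\hat w\in\mathcal K$ be a point such that every halfspace containing it holds at least a third of the volume of $\mathcal K$. By Grünbaum's theorem [13], the centroid qualifies. Call a difference $v=x-x'$ *open* if

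$$|\hat w\cdot v|\le\omega,\qquad v^\top H^{-1}v>1,\qquad\max_{w',w''\in\mathcal K}(w'-w'')\cdot v>\tau .$$

While an open difference exists, we test its pair. After a tie we add $vv^\top$ to $H$. Otherwise we orient $v$ so that the outcome implies $w\cdot v\ge0$, and intersect $\mathcal K$ with $\{w':w'\cdot v\ge-\omega\}$.

Each tie at least doubles $\det H$. The number $t$ of ties thus satisfies $2^t\le(1+4tR^2/\tau^2)^{d+1}$, so $t=O(D)$.

Under the uniform distribution on $\mathcal K$, the density of $w'\cdot v$ is at most $(d+1)/\tau$. This follows by joining a largest section to the two extreme points. Hence each cut retains at most a fraction $2/3+1/10$ of the volume. The ball of radius $\omega/2$ about $w$ is never cut, so there are $O(D)$ cuts. In both counts the constant grows only logarithmically with $C'$.

At the end $w^\top Hw\le(t+1)\tau^2$. Every difference with $|\hat w\cdot v|\le\omega$ fails one of the other two conditions, and so

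$$|w\cdot v|\le\tau\max\{2,\sqrt{t+1}\}\le\Delta/2 .$$

Keep one candidate for each value of $\lfloor\hat w\cdot x/\omega\rfloor$. This leaves $O(R/\omega)$ candidates, one of which is within $\Delta/2$ of the optimum. Running Algorithm 2 on them with accuracy $\Delta/2$ costs one more factor $\ln(8dR/\Delta)$ in place of $\ln 2N$, which $\Lambda$ absorbs. ∎

Counting equivalence regions is #P-hard in general [1]. On acyclic graphs we do not need to list them.

**Proposition 1** (Acyclic graphs). Let $X$ be the set of all start–goal paths of an acyclic graph $(V,E)$. If

$$T\ge\Lambda d\ln(2|V|)\big/\gamma\big(\Delta/(\Lambda d^{3/2})\big)^2,$$

then Problem 1 can be solved with a number of arithmetic operations polynomial in $|E|$, $d$, $R/\Delta$ and $T$.

*Proof.* Follow the previous proof with $\tau$ divided by $2(d+1)$. A suitable $\hat w$ can be found with high probability in polynomial time by averaging random points of $\mathcal K$ [14].

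Delete the edges that lie on no start–goal path. Round each remaining edge's cost under $\hat w$ down to a multiple of $\omega/|V|$, and group the paths by their rounded totals. There are $O(R|V|/\omega)$ groups, and $|\hat w\cdot v|\le\omega$ within each. Dynamic programming over vertices and rounded partial totals optimizes any linear function over a group.

Fix a path $x_0$ in each group. With this optimization oracle, the algorithm of [15] finds at most $d+1$ differences $x-x_0$ that generate all such differences in the group with coefficients in $[-2,2]$. If one of them is open, we test it. If none is open in any group, every path is within $\Delta/2$ in cost of its group's $x_0$. We then run Algorithm 2 on these representatives. ∎

## IV. Evaluation

We evaluate Theorem 1 against the best possible learner, including one that knows the profile. Both proofs are in the Appendix.

**Theorem 2** (Lower bound). There are absolute constants $C,c>0$ with the following property. Let $\gamma$ be any profile, let $\Delta>0$, and put $\chi=C\ln(2dT)$. Suppose $\ln N\ge\chi$ and $1\le z\le\sqrt{d/\chi}$. Then there is a graph with at most $d$ constraints, at most $N$ start–goal paths and $C_{\max}=12\Delta$ on which solving Problem 1 for all users with profile $\gamma$ requires

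$$T\,\gamma(\Delta/z)^2\ge c\,d\,\min\Big\{1,\frac{\ln N}{\chi z^2}\Big\}.$$

Some lower bound on $N$ is needed, since a knockout tournament solves the problem with $N-1$ coarse comparisons.

Assume $\ln N\ge\chi$, and that $\ln T$ and $\ln(R/\Delta)$ are $d^{o(1)}$. Theorems 1 and 2 then determine the worst-case number of queries as follows, up to factors $d^{o(1)}$ in the count and in $\Delta$.

| Candidates | Profile | Queries |
|---|---|---|
| $\ln N=d^{o(1)}$ | any | $d\,\max_{1\le z\le\sqrt d}\,[z\gamma(\Delta/z)]^{-2}$ |
| unrestricted | any | $d/\gamma(\Delta/\sqrt d)^2$ |
| $\ln N\le d$ | $\gamma(s)/s$ nondecreasing on $(0,\Delta]$ | $\ln N/\gamma(\Delta/\sqrt d)^2$ |
| any $N$ | constant $\gamma_0$ | $d/\gamma_0^2$ |

For the lower bounds, the first row uses all $z$, the next two use the largest $z$, and the last uses $z=1$. For example, $\gamma(s)=(\beta s)^\alpha$ gives $d^{\max(1,\alpha)}/(\beta\Delta)^{2\alpha}$ in the first row and $d^{1+\alpha}/(\beta\Delta)^{2\alpha}$ in the second.

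A logistic user is correct with probability $1/(1+e^{-\beta s})$, which is at least $1/2+\beta s/5$ for $\beta s\le1$. So if $\beta\Delta\le1$, Theorem 1(a) gives $d^{1+o(1)}\ln N/(\beta\Delta)^2$ queries. A standard construction from combinatorial bandits [16] shows that exact knowledge of the model would hardly improve this.

**Proposition 2** (Known logistic model). Let $1\le h\le d/8$ be an integer. There is a graph with at most $d$ constraints and $N=\lfloor d/h\rfloor^h$ paths on which Problem 1 requires $T=\Omega\big(d\ln N/(\beta^2\Delta^2\ln d)\big)$, even if the user is known to be logistic with parameter $\beta$.

## V. Discussion

*User models.* The proof of Theorem 1(a) assumes nothing about pairs closer than $\Delta/(\Lambda\sqrt d)$. It therefore also covers users who are systematically wrong on such pairs, for instance because of small costs that the specification omits. If $\gamma$ is positive and $\Delta$ is below the smallest suboptimality of a candidate, the returned path is exactly optimal among the candidates.

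*Form of the interaction.* Our learners show arbitrary pairs, whereas in [1] each query contains the path that the user last preferred. Suppose every offered path is accepted with probability at least $\pi>0$, as for the constant-accuracy users simulated there. Then any path can be made current in at most $1/\pi$ expected queries, and our upper bounds carry over with an extra factor $O(1/\pi)$.

## VI. Conclusions and Future Work

A lower bound on the user's accuracy, which the learner need not know, suffices to learn a near-optimal path at almost the optimal rate in all the cases of Section IV. The bounds do not match for some strictly concave profiles when $\ln N$ is an intermediate power of $d$. It is also open whether the factor $d^\varepsilon$ can be made polylogarithmic, and whether Theorem 2 holds for users whose accuracy depends only on the pair. Our constants are large, and we make no claim about practical performance.

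## Appendix

### A. Proof of Theorem 2

*The graph.* Let $m=\lfloor\chi z^2/2\rfloor$, $B=\lfloor d/(2m)\rfloor$ and $\theta=4\Delta/m$. There is one constraint $(b,i,\pm)$ for each block $b\le B$, index $i\le m$ and sign. Let

$$M=\big\lfloor\min\{N,e^{m/20}\}/B\big\rfloor .$$

For each block we will choose $M$ codewords in $\{\pm1\}^m$. Each codeword $x$ gives a separate corridor of $m$ edges from start to goal. Its $i$th edge has time $\theta$ and belongs to constraint $(b,i,x_i)$.

For $g\in\{\pm1\}^{Bm}$, give constraint $(b,i,\pm)$ the weight $\theta(1\pm g_{b,i})$, so that $w^{\max}=2\theta$. Regard $x$ as a vector supported on its block. Its cost is then a constant plus $\theta\,g\cdot x$.

*The user.* Let $\sigma=4\sqrt{m\ln2T}$ and $\gamma_0=\gamma(\Delta/z)$. For large $C$ we have $2\sigma\theta\le\Delta/z$.

The user keeps an estimate $\hat g$, initially zero, and corrects it only when it is badly wrong, in the spirit of [17]. Given a query with difference $v$, so that $\|v\|^2\le4m$, the user repeats

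$$\hat g\leftarrow\hat g+\operatorname{sign}\big((g-\hat g)\cdot v\big)\frac{\sigma v}{4m}$$

until $|(g-\hat g)\cdot v|\le\sigma$. Each step lowers $\|g-\hat g\|^2$ by at least $\sigma^2/(4m)=4\ln2T$. All steps for query $t$ have the same sign. Let $J_t$ be their signed number.

If now $|\hat g\cdot v|>\sigma$, the user answers according to $\hat g\cdot v$, which is correct. Otherwise the costs differ by at most $2\sigma\theta$. The user then answers correctly with probability $1/2+\gamma_0$, and tosses a fair coin on exact ties. This user has profile $\gamma$.

*Information in a transcript.* Fix a deterministic learner. Let the transcript $\Pi$ consist of the queries, the numbers $J_t$ and the answers. Write $\mathbb P_0$ for the law under uniform $g$, and let $\mathcal I$ be the mutual information of $g$ and $\Pi$ under this law.

The final $\hat g$ is a function of $\Pi$, and $\mathbb E\,e^{a\cdot g}\le e^{\|a\|^2/2}$ for every fixed $a$. The variational formula for relative entropy therefore gives

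$$4\ln(2T)\,\mathbb E\sum_t|J_t|\le\mathbb E\big[\|g\|^2-\|g-\hat g\|^2\big]=\mathbb E\big[2\hat g\cdot g-\|\hat g\|^2\big]\le2\mathcal I .$$

Comparing with the distribution proportional to $(2T)^{-|j|}$ shows that $J_t$ has entropy at most $\ln(2T)\,\mathbb E|J_t|+2/T$. Given the past and $J_t$, the answer is either determined or has divergence at most $4\gamma_0^2$ from a fair coin. The chain rule yields $\mathcal I\le\mathcal I/2+2+4\gamma_0^2T$, so

$$\mathcal I\le8\gamma_0^2T+4.\tag{4}$$

*Choice of codewords.* This step is a soft-covering argument [18]. Allow queries between arbitrary sign vectors supported on single blocks. Since $|J_t|\le d$, there are at most $e^{8dT}$ possible transcripts.

For each of them, the user's likelihood $p(\Pi\mid g)$ is defined without reference to the learner or the codewords. Let $\ell_b(\Pi,x)$ be its average over $g$ with $g_b=-x$, divided by its average over all $g$. Transcripts with zero likelihood for all $g$ are ignored.

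Draw the codewords independently and uniformly. By Hoeffding's inequality, with positive probability both of the following hold:

1. Distinct codewords in a block have inner product at most $m/2$.
2. For all $b$ and $\Pi$, the average of $\ell_b\mathbf 1[\ell_b\le M^{1/4}]$ over the codewords is at least its average over $\{\pm1\}^m$ minus $0.05$.

Indeed, the failure probabilities are at most $(BM)^2e^{-m/8}$ and $Be^{8dT}e^{-\sqrt M/200}$. Both are small for large $C$. Fix such codewords.

*The planted path.* Choose a block $b$ and one of its codewords $x$ uniformly. Set $g_b=-x$ and leave the other blocks uniform. Call the resulting law $\mathbb P_1$. By averaging, we may assume that the learner is deterministic and succeeds with probability $3/4$ under $\mathbb P_1$.

Except with probability $BMe^{-m/8}$, every other corridor costs at least $2\Delta$ more than $x$. So the learner must return $x$. Given $(b,x)$, a transcript has probability $\mathbb P_0(\Pi)\ell_b(\Pi,x)$. Each transcript determines one output, so

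$$\mathbb P_1\big(\text{output}=x,\ \ell_b\le M^{1/4}\big)\le\frac{M^{1/4}}{BM}.$$

By the second property of the codewords,

$$\mathbb P_1\big(\ell_b>M^{1/4}\big)\le0.05+\frac1B\sum_b\mathbb P_0\big(\ell_b(\Pi,-g_b)>M^{1/4}\big).$$

Under $\mathbb P_0$, the mean of $\ln\ell_b(\Pi,-g_b)$ is the mutual information of $g_b$ and $\Pi$, and its negative part has mean at most 1. These mutual informations sum to at most $\mathcal I$, because the blocks are independent. For large $C$, Markov's inequality now gives

$$\frac34\le0.1+\frac{4(\mathcal I/B+1)}{\ln M}.$$

Together with (4), this implies $\gamma_0^2T\ge B\ln M/100$. Finally, $B\ge d/(2\chi z^2)$ and $\ln M\ge\frac12\min\{\ln N,m/20\}$, which proves the theorem. ∎

### B. Proof of Proposition 2

Place $h$ stages in series, each with $r=\lfloor d/h\rfloor\ge8$ parallel edges of equal time. Every edge is its own constraint. In each stage one uniformly chosen edge has weight 0, and the others have weight $\theta=4\Delta/h$.

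A successful output uses the zero edge in at least $3/4$ of the stages. So in some stage the learner selects it with probability at least $9/16$.

Compare with the weights in which all edges of that stage have weight $\theta$. A query uses at most two edges of the stage. It contributes divergence at most $(\beta\theta)^2/8$ if it uses the zero edge, and none otherwise. Averaging over the zero edge, Pinsker's inequality gives

$$\frac9{16}\le\frac1r+\sqrt{\frac{T\beta^2\theta^2}{8r}} .$$

Thus $T\ge rh^2/(16\beta^2\Delta^2)$. The claim follows from $rh\ge d/2$ and $h\ge\ln N/\ln d$. ∎
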